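\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\F}{\mathcal{F}}

\title{The Convex Feasible Set Algorithm:\\ A Short Convergence Proof and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex feasible set algorithm (CFS) plans motions around obstacles by solving a sequence of convex programs. The main theorem of Liu, Lin and Tomizuka asserts that its iterates converge, that the limit is a weak local optimum, and that a limit reached in finitely many steps is a strong local optimum. This paper derives both optimality assertions, under weaker assumptions, from one elementary inequality. The convergence assertion is false as stated: for a spherical obstacle and a strongly convex $C^\infty$ cost, the iterates can accumulate on a whole circle. For subanalytic data, the same inequality and the {\L}ojasiewicz inequality give convergence, and hence the entire original conclusion.
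\end{abstract}

\noindent\textbf{Key words.} Inner convex approximation, semi-convex constraints, convergence of iterates, motion planning

\smallskip
\noindent\textbf{AMS subject classifications.} 90C26, 90C30, 90C55, 65K05

\section{Introduction}

A robot that plans its motion by optimization usually has a convex cost, while the obstacles make its feasible set non-convex. The convex feasible set algorithm of Liu, Lin and Tomizuka \cite{LLT} exploits this structure by repeatedly minimizing the cost over a convex subset of the feasible set. Their main result \cite[Theorem 4.1]{LLT}\footnote{Statement numbers refer to the arXiv version.} makes three assertions about any run whose first subproblem is feasible: the iterates converge; the limit satisfies the Karush--Kuhn--Tucker (KKT) condition; and if the limit is attained, no feasible search direction there is a descent direction.

The first assertion cannot be proved as stated. The argument for it, in \cite[Proposition 4.6]{LLT}, uses the inequality
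\begin{equation}\label{eq:false}
\sum_{l=k}^{k+j-1}\|\x^{(l+1)}-\x^{(l)}\|^2\ \ge\ \|\x^{(k+j)}-\x^{(k)}\|^2 ,
\end{equation}
which already fails for two equal steps. We show by an example that the assertion itself is false. We prove the other two assertions with no added hypothesis, for every cluster point. We prove the first when a cluster point is isolated or the data are subanalytic.

CFS is an inner approximation method in the sense of Marks and Wright \cite{MW}, and cluster points of such methods have been analyzed in several ways. Sriperumbudur and Lanckriet \cite{SL} apply Zangwill's theory to smooth problems. Tran Dinh and Diehl \cite[Theorem 2]{TD} allow non-smooth constraints, but assume bounded multipliers and some strong convexity. The closest result is that of Lu \cite[Theorem 3.4 and Proposition 3.5]{Lu}. It constructs a Slater point of a limiting subproblem, approximates the feasible points of that subproblem by Robinson's error bound, and then applies the KKT theorem. The proof in \cite{LLT} also passes through interior points, limits of sets and the KKT theorem. Convergence of the whole sequence is obtained from {\L}ojasiewicz-type inequalities in \cite{BP,YPL}, for methods with smooth constraint functions and strongly convex subproblems.

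The idea here is to compare each iterate with one explicit trial point. The comparison shows that the decrease in cost is at least the residual of the Fritz John condition. Since the decrease tends to zero, both optimality assertions follow in a few lines. No Slater point, limit of sets, error bound or multiplier theorem is needed. The residual and the trial point come from the direction-finding problem in the method of centers of Pironneau and Polak \cite{PP}; we use them only for analysis. The same bound supplies the estimate needed in the subanalytic case, where the constraints may be non-smooth and the cost need not be strongly convex.

Spiraling descent paths go back to Curry \cite{Curry}; see also \cite{AMA}. Our example follows the known strategy of prescribing a trajectory and then fitting a function to it, which has been used for other algorithms in \cite{BPc,DFP,Tao}. We know of no earlier example for CFS.

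Sections \ref{sec:problem} and \ref{sec:alg} recall the problem and the algorithm. Section \ref{sec:main} states and proves the corrected theorem. Section \ref{sec:example} gives the counterexample, and Section \ref{sec:end} summarizes.

\section{The Optimization Problem}\label{sec:problem}

\subsection{The Benchmark Problem}

The problem under study is
\begin{equation}\label{eq:problem}
\min_{\x\in\Gamma}J(\x),\qquad \Gamma=\{\x\in\R^n:\phi_i(\x)\ge0,\ i=1,\dots,N\}.
\end{equation}
An index $i$ is \emph{active} at $\x$ if $\phi_i(\x)=0$. The one-sided derivative of $\phi_i$ in the direction $v$ is written $\partial_v\phi_i$.

\begin{assump}[Cost]\label{as:cost}
$J:\R^n\to\R^+$ is strictly convex and radially unbounded, and has a locally Lipschitz gradient.
\end{assump}

\begin{assump}[Constraint]\label{as:con}
For each $i$ there is a symmetric positive semi-definite matrix $H_i$ such that $\phi_i(\x)+\frac12\x^TH_i\x$ is a finite convex function on $\R^n$. For each $\x\in\Gamma$ there is $w\in\R^n$ such that $\partial_w\phi_i(\x)<0$ for all active $i$.
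\end{assump}

These conditions are part of the setting of \cite{LLT}. There $J$ is called smooth; every $C^2$ function has a locally Lipschitz gradient, and Remark \ref{rem:c1} treats $C^1$ costs. Radial unboundedness is stated there as a consequence of the other conditions on $J$. It has to be assumed: for $J(x)=e^x$ and $\Gamma=(-\infty,0]$, the first subproblem has no solution.

\subsection{Sub-Gradients of the Constraints}

The sub-differential of $\phi_i$ is
\[
D\phi_i(\x)=\{d\in\R^n: d\cdot v\le\partial_v\phi_i(\x)\text{ for all }v\in\R^n\}.
\]
Thus $D\phi_i(\x)+H_i\x$ is the usual sub-differential of the convex function in Assumption \ref{as:con}. By the basic properties of finite convex functions \cite[Theorems 23.2, 23.4, 24.4 and 24.7]{Rock}, $D\phi_i$ has nonempty values and a closed graph, is bounded on bounded sets, and satisfies
\begin{equation}\label{eq:minorant}
\phi_i(\x+h)\ge\phi_i(\x)+d\cdot h-\tfrac12h^TH_ih\qquad\text{for all } d\in D\phi_i(\x),\ h\in\R^n.
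\end{equation}
We take $H_i=0$ when $\phi_i$ is convex.

\begin{remark}\label{rem:extra}
The following are also assumed in \cite{LLT}. The set $\Gamma$ is connected, its boundary is piecewise smooth without self-intersections, and each of its points lies in an $n$-dimensional convex polytope inside $\Gamma$. Each $\phi_i$ is piecewise smooth, its zero set is the boundary of $\{\phi_i\ge0\}$, $D\phi_i$ never equals $\{0\}$, and $0\notin D\phi_i$ on the zero set. The vector $w$ exists at infeasible points too. Our proof uses none of these conditions, and our counterexample satisfies all of them.
\end{remark}

\section{Solving the Optimization Problem}\label{sec:alg}

\subsection{The Convex Feasible Set Algorithm}

Given a point $\x$ and sub-gradients $d_i\in D\phi_i(\x)$, the convex feasible set $\F(\x)$ consists of the points $\x+h$ that satisfy, for every $i$,
\begin{equation}\label{eq:cfs}
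\begin{cases}
\phi_i(\x+h)\ge0 &\text{if $\phi_i$ is concave,}\\
\phi_i(\x)+d_i\cdot h\ge0 &\text{if $\phi_i$ is convex,}\\
\phi_i(\x)+d_i\cdot h\ge\frac12h^TH_ih &\text{otherwise.}
\end{cases}
\end{equation}
This set is closed and convex, and it lies in $\Gamma$ by \eqref{eq:minorant}. It contains $\x$ whenever $\x\in\Gamma$. Starting from any $\x^{(0)}$, the algorithm chooses sub-gradients $d_i^{(k)}\in D\phi_i(\x^{(k)})$ and sets
\begin{equation}\label{eq:iter}
\x^{(k+1)}=\arg\min_{\y\in\F^{(k)}}J(\y),\qquad \F^{(k)}:=\F(\x^{(k)}).
\end{equation}
As in \cite[Theorem 4.1]{LLT}, we study the infinite sequence, without a stopping test.

\subsection{Choosing the Sub-Gradients}

For $\x\in\Gamma$, a unit vector $v$ is a \emph{feasible search direction} if for each active $i$ some $d\in D\phi_i(\x)$ has $d\cdot v\ge0$. These directions form a compact set $C(\x)$. It contains $-w/\|w\|$ if some index is active, and is the whole sphere otherwise. The rule in \cite[Section 3.3]{LLT} picks a minimizer $v^*$ of $\nabla J(\x)\cdot v$ over $C(\x)$, and then picks sub-gradients with
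\begin{equation}\label{eq:rule}
d_i\cdot v^*\ge0\qquad\text{for all active }i.
\end{equation}
We need no other property of the rule, and we need \eqref{eq:rule} only for part (ii) below.

\section{Properties of the Convex Feasible Set Algorithm}\label{sec:main}

The corrected form of \cite[Theorem 4.1]{LLT} reads as follows.

\begin{theorem}[Convergence of CFS]\label{thm:main}
Let Assumptions \ref{as:cost} and \ref{as:con} hold, and let $\F^{(0)}\ne\emptyset$. Then the sequence $\{\x^{(k)}\}_{k\ge1}$ is well defined and stays in a compact subset of $\Gamma$. Let $\Omega$ be its set of cluster points.
\begin{enumerate}
\item[\rm(i)] Every point of $\Omega$ is a weak local optimum.
\item[\rm(ii)] If $\x^{(k)}=\x^*$ for all large $k$, then $\x^*$ is a strong local optimum.
\item[\rm(iii)] The sequence converges if and only if $\Omega$ has an isolated point. In particular, it converges if the weak local optima are isolated.
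\item[\rm(iv)] The sequence converges if $J,\phi_1,\dots,\phi_N$ are subanalytic.
\end{enumerate}
\end{theorem}

The two notions of optimum are those of \cite{LLT}. A point $\x^*\in\Gamma$ is a \emph{strong local optimum} if $\nabla J(\x^*)\cdot v\ge0$ for all $v\in C(\x^*)$. It is a \emph{weak local optimum} if $\nabla J(\x^*)+\sum_i\lambda_id_i=0$ for some $d_i\in D\phi_i(\x^*)$ and $\lambda_i\le0$ with $\lambda_i\phi_i(\x^*)=0$.

A function is \emph{subanalytic} if its graph is locally the projection of a bounded semi-analytic set \cite{BM}. The continuous subanalytic functions are closed under sums and products. They include the continuous semi-algebraic functions, the real analytic functions, and finite maxima and minima of these.

\subsection{Preliminary Results}

By Assumption \ref{as:cost}, $J$ has a unique minimizer on every nonempty closed convex set. By induction, the iterates exist and $\x^{(k)}\in\F^{(k)}\subset\Gamma$ for $k\ge1$. Hence $J(\x^{(k)})$ is nonincreasing for $k\geq1$ and has a limit $J^*$. These iterates lie in the compact set $S=\{\x\in\Gamma:J(\x)\le J(\x^{(1)})\}$, and
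\[
0\le\delta_k:=J(\x^{(k)})-J(\x^{(k+1)})\to0 .
\]
Fix $L>0$ so large that $\|H_i\|\le2L$ for all $i$, $\|\nabla J\|\le L$ on $S$, and
\begin{equation}\label{eq:upper}
J(\x+h)\le J(\x)+\nabla J(\x)\cdot h+L\|h\|^2\qquad\text{for }\x\in S,\ \|h\|\le1.
\end{equation}
Parts (i) and (ii) rest on the next lemma alone.

\begin{lemma}[Descent bounds the residual]\label{lem:key}
For every $k\ge1$ there are weights $\mu_0^{(k)},\dots,\mu_N^{(k)}\ge0$ with sum $1$ such that
\begin{equation}\label{eq:key}
\sum_{i=1}^N\mu_i^{(k)}\phi_i(\x^{(k)})+\frac1{4L}\Big\|\mu_0^{(k)}\nabla J(\x^{(k)})-\sum_{i=1}^N\mu_i^{(k)}d_i^{(k)}\Big\|^2\le\delta_k .
\end{equation}
\end{lemma}

\begin{proof}
Drop the superscript $(k)$. Put $b_0=0$, $d_0=-\nabla J(\x)$, and $b_i=\phi_i(\x)\ge0$ for $i\ge1$. The left side of \eqref{eq:key} is
\[
R(\mu)=\sum_{i=0}^N\mu_ib_i+L\|h\|^2\ge0,\qquad\text{where}\quad h=\frac1{2L}\sum_{i=0}^N\mu_id_i ,
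\]
and $\partial R/\partial\mu_i=b_i+d_i\cdot h$. Let $\mu$ minimize $R$ over the simplex of weights. Moving $\mu$ toward the $i$th vertex cannot decrease $R$, so
\begin{equation}\label{eq:vertex}
b_i+d_i\cdot h\ \ge\ \sum_{j=0}^N\mu_j(b_j+d_j\cdot h)\ =\ R(\mu)+L\|h\|^2,\qquad i=0,\dots,N.
\end{equation}
For $i\ge1$ this implies \eqref{eq:cfs}, through \eqref{eq:minorant} in the concave case. Thus $\x+h\in\F^{(k)}$. For $i=0$ it gives $L\|h\|^2\le\|d_0\|\|h\|$, so $\|h\|\le1$, and then by \eqref{eq:upper}
\[
J(\x^{(k+1)})\le J(\x+h)\le J(\x)-d_0\cdot h+L\|h\|^2\le J(\x)-R(\mu).\qedhere
\]
\end{proof}

Parts (iii) and (iv) also need control of the steps. It comes from a standard argument for smooth convex functions; compare \cite[Theorem 2.1.5]{Nes}.

\begin{lemma}[Descent bounds the change in gradient]\label{lem:grad}
For every $k\ge1$,
\[
\|\nabla J(\x^{(k+1)})-\nabla J(\x^{(k)})\|^2\le4L\delta_k .
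\]
\end{lemma}

\begin{proof}
Let $\x=\x^{(k)}$, $\y=\x^{(k+1)}$ and $h=(\nabla J(\y)-\nabla J(\x))/(2L)$, so that $\|h\|\le1$. Since $\y$ minimizes $J$ on a convex set containing $\x$, we have $\nabla J(\y)\cdot(\x-\y)\ge0$. Convexity of $J$ and \eqref{eq:upper} now give
\[
J(\y)+\nabla J(\y)\cdot h\le J(\x+h)\le J(\x)+\nabla J(\x)\cdot h+L\|h\|^2 .
\]
Hence $L\|h\|^2\le\delta_k$, which is the claim.
\end{proof}

For part (iv) only, we quote the non-smooth {\L}ojasiewicz inequality of Bolte, Daniilidis and Lewis. A vector $\xi$ is a \emph{Fr\'echet sub-gradient} of a function $E$ at $z$ if $E(z+h)\ge E(z)+\xi\cdot h-o(\|h\|)$. For continuous $E$, a point is \emph{critical} if it is a limit of points that have Fr\'echet sub-gradients tending to $0$.

\begin{proposition}[{\cite[Theorem 3.1]{BDL}}]\label{prop:loj}
Let $E:\R^m\to\R$ be continuous and subanalytic, and let $\bar z$ be critical. There are $\theta\in[\frac12,1)$ and $c>0$ such that $|E(z)-E(\bar z)|^\theta\le c\|\xi\|$ for all $z$ near $\bar z$ and all Fr\'echet sub-gradients $\xi$ of $E$ at $z$.
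\end{proposition}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) The triples $(\x^{(k)},d^{(k)},\mu^{(k)})$ are bounded, so every $\x^*\in\Omega$ is the first entry of one of their cluster points $(\x^*,d,\mu)$. At any such point $\x^*\in\Gamma$ and $d_i\in D\phi_i(\x^*)$. Since $\delta_k\to0$, \eqref{eq:key} gives
\begin{equation}\label{eq:fj}
\mu_0\nabla J(\x^*)=\sum_{i=1}^N\mu_id_i,\qquad \mu_i\phi_i(\x^*)=0\quad(i=1,\dots,N).
\end{equation}
If $\mu_0=0$, then all the weight lies on active indices, and the vector $w$ of Assumption \ref{as:con} gives the contradiction $0=\sum_i\mu_id_i\cdot w\le\sum_i\mu_i\partial_w\phi_i(\x^*)<0$. So $\mu_0>0$, and $\lambda_i=-\mu_i/\mu_0$ are the required multipliers.

\medskip
(ii) For large $k$ we have $\delta_k=0$, so \eqref{eq:fj} holds with $d=d^{(k)}$ and $\mu=\mu^{(k)}$. As before, $\mu_0>0$. Taking the inner product with $v^*$ and using \eqref{eq:rule} gives $\nabla J(\x^*)\cdot v^*\ge0$. This proves the claim, because $v^*$ minimizes $\nabla J(\x^*)\cdot v$ over $C(\x^*)$.

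\medskip
(iii) By strict convexity, $\nabla J$ is injective. Its restriction to the compact set $S$ therefore has a uniformly continuous inverse, and Lemma \ref{lem:grad} gives $\|\x^{(k+1)}-\x^{(k)}\|\to0$. The rest is Ostrowski's argument \cite{Ost}. Let $\x^*$ be isolated in $\Omega$. For every small $r>0$, the shell $r\le\|\x-\x^*\|\le2r$ contains only finitely many iterates, and late steps are too short to jump over it. The sequence visits the ball $\|\x-\x^*\|<r$ infinitely often, so it eventually stays there. Thus $\x^{(k)}\to\x^*$. The converse is immediate.

\medskip
(iv) The proof of (i) shows that $\liminf_k\mu_0^{(k)}>0$. For large $k$, put $\nu_i^{(k)}=(\mu_i^{(k)}/\mu_0^{(k)})^{1/2}$ and $z_k=(\x^{(k)},\nu^{(k)})$. This is a bounded sequence in $\R^{n+N}$. Consider the continuous subanalytic function
\[
E(\x,\nu)=\sum_{i=1}^N\nu_i^2\phi_i(\x)-J(\x)+J^* .
\]
Replacing each $\phi_i$ by its minorant \eqref{eq:minorant} at $\x^{(k)}$, with $d=d_i^{(k)}$, gives a differentiable minorant of $E$ that equals $E$ at $z_k$. Its gradient there,
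\[
\xi_k=\Big(\sum_{i=1}^N(\nu_i^{(k)})^2d_i^{(k)}-\nabla J(\x^{(k)}),\ \big(2\nu_i^{(k)}\phi_i(\x^{(k)})\big)_{i=1}^N\Big),
\]
is thus a Fr\'echet sub-gradient of $E$ at $z_k$. Let $e_k=J(\x^{(k)})-J^*$. Since the $\phi_i$ are bounded on $S$, \eqref{eq:key} gives
\[
\|\xi_k\|^2=O(\delta_k),\qquad E(z_k)=-e_k+O(\delta_k).
\]
So every cluster point of $\{z_k\}$ is a critical point at which $E=0$. Cover the compact set of these cluster points by finitely many open neighborhoods from Proposition \ref{prop:loj}, and let $\theta$ be the largest of their exponents. Then $|E(z_k)|^\theta=O(\sqrt{\delta_k})$. As $\theta\ge\frac12$, there is $c>0$ with $e_k^\theta\le c\sqrt{\delta_k}$ for all large $k$.

We finish with the usual {\L}ojasiewicz summation, as in \cite{AMA}. For large $k$ with $\delta_k=e_k-e_{k+1}>0$,
\[
\sqrt{\delta_k}\le c\,\frac{e_k-e_{k+1}}{e_k^{\theta}}\le c\int_{e_{k+1}}^{e_k}t^{-\theta}\,dt .
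\]
Since $\theta<1$, it follows that $\sum_k\sqrt{\delta_k}<\infty$. By Lemma \ref{lem:grad}, $\nabla J(\x^{(k)})$ converges. Since $\nabla J$ is injective, $\Omega$ is a single point.
\end{proof}

\begin{remark}\label{rem:c1}
Parts (i) and (ii) remain true if $\nabla J$ is only continuous. Let $\omega$ be its modulus of continuity on the closed unit neighborhood of $S$. In the last line of the proof of Lemma \ref{lem:key}, use the point $\x+th\in\F^{(k)}$ with $0<t\le1$. This gives $R(\mu)\le\delta_k/t+\omega(t)$ for every such $t$. So the left side of \eqref{eq:key} still tends to zero and still vanishes when $\delta_k=0$, which is all that (i) and (ii) use.
\end{remark}

\begin{remark}
Quadratic costs and signed distances to convex polygons are semi-algebraic, and remain so after composition with affine maps. For the planning problems of \cite[Section 5]{LLT} that are built from such data and satisfy the assumptions, parts (i), (ii) and (iv) give the full conclusion of \cite[Theorem 4.1]{LLT}.
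\end{remark}

\section{Non-Convergence around a Spherical Obstacle}\label{sec:example}

This section shows that convergence does require a hypothesis beyond those of \cite{LLT}.

\subsection{Problem Statement}

Let $n=3$ and $N=1$. The obstacle is the open unit ball, described by its signed distance $\phi(\x)=\|\x\|-1$. This function is convex and is smooth except at the origin.\footnote{If piecewise smooth is taken to mean locally a selection from finitely many smooth functions, use $\max\{\|\x\|-1,\frac14\|\x\|_\infty-\frac12\}$ instead. It is convex, is piecewise linear near its only minimizer $0$, and equals $\phi$ for $\|\x\|\ge\frac23$. Nothing below changes.} We have $D\phi(\x)=\{\x/\|\x\|\}$ for $\x\ne0$, while $D\phi(0)$ is the closed unit ball. The set $\Gamma$ is closed and connected, its boundary is the unit sphere, and $w=-\x$ works on that sphere. For $\x\in\Gamma$,
\begin{equation}\label{eq:half}
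\F(\x)=\{\y:\y\cdot\x/\|\x\|\ge1\},
\end{equation}
and this half-space contains a cube that contains $\x$. So Assumption \ref{as:con} and all the conditions in Remark \ref{rem:extra} hold.

\begin{proposition}[Non-convergence]\label{prop:example}
There are a positive $C^\infty$ function $J$ on $\R^3$ with $\frac12I\preceq\nabla^2J\preceq\frac32I$, and a point $\x^{(0)}\in\Gamma$, such that the cluster points of \eqref{eq:iter} form the circle $\{\x:\|\x\|=1,\ x_3=0\}$.
\end{proposition}

\subsection{Constructing the Cost}

\subsubsection*{The spiral}
For $t\ge2$, let
\[
u(t)=\big(\sqrt{1-t^{-2}}\cos t,\ \sqrt{1-t^{-2}}\sin t,\ t^{-1}\big).
\]
This curve lies on the unit sphere, each of its derivatives is bounded, and $\|u'\|^2=1-t^{-2}+t^{-4}/(1-t^{-2})\le1$. For $t\ge3$, define
\[
m(t)=u(t-e^{-t}),\qquad p(t)=\frac{u(t)}{m(t)\cdot u(t)},\qquad g(t)=m(t)-p(t).
\]
Since $\|m-u\|\le e^{-t}$, we have $\frac23<m\cdot u\le1$. Hence $1\le\|p\|<\frac32$, and each derivative of $p$ is bounded. Also $m\cdot p=1$. The iterates will lie on the curve $p$, and our aim is to arrange $\nabla J(p(t))=m(t)$.

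Call a $C^\infty$ function of $t\ge3$ \emph{rapid} if it and each of its derivatives are $O(e^{-t})$. The identities
\[
m(t)-u(t)=-e^{-t}\int_0^1u'(t-re^{-t})\,dr,\qquad g=(m-u)+\big((m-u)\cdot u\big)\,p
\]
show that $m-u$ and $g$ are rapid. Therefore $a(t):=\int_t^\infty g'(r)\cdot p(r)\,dr$ is rapid as well.

\subsubsection*{The perturbation}
For $x_3>0$, let $s=s(\x)=\|\x\|/x_3$, so that $s(p(t))=t$. On the open set $U=\{\x:x_3>0,\ s(\x)>3\}$, define
\[
f(\x)=a(s)+g(s)\cdot\x .
\]
Since $a'=-g'\cdot p$, its gradient is $g(s)+\big[g'(s)\cdot(\x-p(s))\big]\nabla s$. In particular,
\begin{equation}\label{eq:gradf}
\nabla f(p(t))=g(t)\qquad\text{for }t>3.
\end{equation}

Choose $C^\infty$ functions $\chi,\beta:\R\to[0,1]$ such that $\chi=1$ on $[\frac34,2]$, $\chi=0$ outside $[\frac12,3]$, $\beta=0$ on $(-\infty,0]$ and $\beta=1$ on $[1,\infty)$. For $T\ge4$, put
\[
f_T(\x)=\chi(\|\x\|)\,\beta(s(\x)-T)\,f(\x)\quad\text{on }U,\qquad f_T=0\quad\text{elsewhere}.
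\]
This function is $C^\infty$ off the plane $x_3=0$. It vanishes unless $x_3>0$, $\frac12\le\|\x\|\le3$ and $s\ge T$. In that region $1/x_3\le2s$, so each partial derivative of $s$ is bounded by a polynomial in $s$. Because $a$ and $g$ are rapid, $f_T$ and each of its partial derivatives are bounded there by $P(s)e^{-s}$, where the polynomial $P$ depends on the order of the derivative but not on $T$.

This bound has two consequences. First, since $s\ge1/(2x_3)$ in the region, $f_T$ and all its derivatives tend to zero uniformly as $x_3\downarrow0$. So $f_T$ is $C^\infty$ on $\R^3$. Second, since $s\ge T$ in the region, $f_T$ and $\nabla^2f_T$ tend to zero uniformly as $T\to\infty$. Fix $T$ such that $|f_T|\le\frac12$ and $\|\nabla^2f_T\|\le\frac12$ everywhere, and set
\[
J(\x)=1+\tfrac12\|\x\|^2+f_T(\x).
\]
Then $J$ is positive and $C^\infty$, and $\frac12I\preceq\nabla^2J\preceq\frac32I$. In particular, Assumption \ref{as:cost} holds. For $t>T+1$, both cutoffs equal $1$ near $p(t)$, so \eqref{eq:gradf} gives
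\begin{equation}\label{eq:gradJ}
\nabla J(p(t))=p(t)+g(t)=m(t).
\end{equation}

\subsection{The Iterates}

\begin{proof}[Proof of Proposition \ref{prop:example}]
The map $t\mapsto t-e^{-t}$ is an increasing bijection of $\R$. We may therefore define a sequence by $t_0=T+2$ and $t_{k+1}-e^{-t_{k+1}}=t_k$. It is increasing, and the recursion rules out a finite limit. Hence $t_k\to\infty$ and $t_{k+1}-t_k\to0$.

Start at $\x^{(0)}=p(t_0)\in\Gamma$, and suppose that $\x^{(k)}=p(t_k)$. Since $u(t_k)=m(t_{k+1})$, \eqref{eq:half} gives
\[
\F^{(k)}=\{\y:m(t_{k+1})\cdot\y\ge1\}.
\]
The point $p(t_{k+1})$ lies on the boundary of this half-space. By \eqref{eq:gradJ}, the gradient of $J$ there is the inward normal $m(t_{k+1})$. Since $J$ is strictly convex, this point is its unique minimizer over $\F^{(k)}$. By induction, $\x^{(k)}=p(t_k)$ for all $k$.

Finally, $p(t)-(\cos t,\sin t,0)\to0$ as $t\to\infty$. The numbers $t_k$ tend to infinity with vanishing increments, so modulo $2\pi$ they accumulate at every angle. The cluster points of $\{\x^{(k)}\}$ are therefore exactly the points of the stated circle.
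\end{proof}

\section{Conclusion}\label{sec:end}

The optimality guarantees of CFS follow from one estimate: each step lowers the cost by at least the Fritz John residual at the current point. Every cluster point is therefore a weak local optimum, and an attained limit is a strong one. The assumptions of \cite{LLT} do not force the iterates to converge, even for a single ball and a strongly convex $C^\infty$ cost. The original conclusion holds in full when the weak local optima are isolated or the data are subanalytic.

\end{document}
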